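# The Price of Not Overfitting for Regular Stochastic Machines under Entropic Loss

Claude

*Autonomous unpublished manuscript*

Amari and Murata showed that a regular stochastic machine with $m$ parameters, trained on $t$ examples by maximum likelihood or by the Gibbs algorithm, has a generalization error that exceeds its training error asymptotically by $m/t$. We determine how much accuracy any other algorithm must give up in order to change this gap. We treat smooth, bounded, identifiable dichotomy machines with a compact parameter set and nonsingular Fisher information, and all algorithms that output a machine of the model. On average over a smooth prior on the teacher, the gap is asymptotically $m/t$ whenever the excess generalization error is $o(1/\sqrt{t\log t})$. If the input distribution is unknown and an explicit curvature $\kappa$ of the machine is positive, changing the gap by $c/t$ costs an excess error asymptotic to $|c|/(\kappa\sqrt{t\log t})$. If a null set of teachers may be sacrificed, the gap can be removed with excess error $O(L(t)^2/t)$, for nondecreasing $L\ge1$, exactly when $\sum 1/(tL(t))$ converges. For unfaithful models with a nondegenerate best approximation, every consistent algorithm has the gap $m^*/t$ on average over a suitable, arbitrarily concentrated prior.

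## 1 Introduction

A trained machine usually performs better on its training examples than on new ones. The difference is the amount of overfitting, and model selection criteria are built on formulas for it. Such a formula is normally derived for one learning algorithm. It is natural to ask whether a better algorithm could learn nearly as well and overfit less.

One line of work computes the difference by asymptotic expansion. For maximum likelihood it is $m/t$ in a faithful model (Akaike 1974), and $m$ is replaced by a trace $m^*$ in an unfaithful one (Takeuchi 1976; Murata *et al.* 1994). Amari and Murata (1993) obtained the two learning curves separately. With $H_0$ the entropy of the teacher, their generalization and training errors are $H_0\pm m/(2t)$ for maximum likelihood, and $H_0+m/t$ and $H_0$ for the Gibbs algorithm. The curves differ, but the gap is the same. Konishi and Kitagawa (1996) treated estimators that are smooth statistical functionals. Their formula also reduces to $m/t$ for a Fisher consistent functional in a faithful model. Watanabe (2010) treated Bayes and Gibbs learning in singular models.

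A second line expresses the gap of an arbitrary estimator as a covariance or a divergence (Stein 1981; Efron 1986). These identities do not by themselves say which values are possible. A third line proves that good prediction forces a close fit to the data. It includes Feldman (2020) for long-tailed classification, and Cheng *et al.* (2022) and Cheng and Barber (2026) for arbitrary estimators in overparameterized linear regression.

We study the nonlinear machines of Amari and Murata with $m$ fixed, under the boundedness and regularity conditions of Section 2. An algorithm may be randomized, discontinuous, and far from efficient, but it must output a machine of the model. Put

$$R_t=\langle e(t)\rangle_{\rm gen}-H_0,\qquad M_t=t\,\{\langle e(t)\rangle_{\rm gen}-\langle e(t)\rangle_{\rm train}\}$$

The main results, stated in full in Sections 3 to 5, are as follows.

**Theorem.** *Universal Gap Theorem. Let a bar denote the average over a smooth prior on the parameter of the teacher. For every algorithm,*

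$$\bar R_t=o\Big(\frac1{\sqrt{t\log t}}\Big)\quad\text{implies}\quad \bar M_t\to m$$

**Theorem.** *Price Theorem. Let the input distribution be unknown and let $c>0$. Outside a meager set of teachers and input distributions, an algorithm with $\limsup M_t\le m-c$ satisfies*

$$\limsup\sqrt{t\log t}\;R_t\ge c/\kappa$$

*where $\kappa$ is the curvature (2.6). One algorithm attains equality at every interior teacher with $\kappa>0$.*

**Theorem.** *Series Test for Individual Teachers. Let $L\ge1$ be nondecreasing. There is an algorithm with $R_t=O(L(t)^2/t)$ and $\limsup M_t<m$ on a set of teachers of positive measure if and only if*

$$\sum_t\frac1{tL(t)}<\infty$$

We also find the threshold for the cumulative form of the law at almost every teacher, and we treat unfaithful models.

Our starting point is known. The covariance of an estimator with the score is a divergence, and it can be integrated by parts against a prior. This is the step behind the van Trees inequality (Gill and Levit 1995) and behind lower bounds for private estimation (Dwork *et al.* 2015; Cai *et al.* 2023). In an exponential family it gives the averaged law at once. In a nonlinear machine, the training error also contains noise orthogonal to the score, which a learner can observe and exploit. The new results are the exact extent to which this is possible, and the thresholds for individual teachers. The latter are in the spirit of Rissanen's (1986) almost-everywhere bound on code length, although the quantity and the proofs are different.

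## 2 Regular Machines and Arbitrary Learning Algorithms

A machine receives an input $x$ and emits $y\in\{0,1\}$. Its parameter $w$ lies in a closed ball $W\subset\mathbf R^m$ with interior $W^\circ$, and

$$p(y=1\mid x,w)=k\{f(x,w)\},\qquad k(f)=\frac1{1+e^{-f}}\tag{2.1}$$

We assume that $f$ is measurable in $x$ and infinitely differentiable in $w$ on a neighborhood of $W$, and that $f$ and each of its $w$-derivatives are bounded there uniformly in $x$. Write $f_w=f(\cdot,w)$, $k_w=k(f_w)$, and $k'_w=k_w(1-k_w)$. The log likelihood of an example $z=(x,y)$ is

$$l(z,w)=yf_w-\psi(f_w),\qquad \psi(f)=\log(1+e^f)$$

An input distribution $p$ is called *regular* if, for some $c_0>0$,

$$\int(f_w-f_u)^2\,dp\ge c_0|w-u|^2\qquad(u,w\in W)\tag{2.2}$$

This says that the machine is identifiable and that its Fisher information

$$G(u)=\int k_u'\,\nabla f_u\nabla f_u^T\,dp$$

is nonsingular on $W$. For any distribution $P$, let $\mathcal N_\delta(P)$ be the set of distributions $P'$ with $e^{-\delta}\le dP'/dP\le e^\delta$. If $p$ is regular, so is every member of $\mathcal N_\delta(p)$, with a common constant.

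Until Section 5, a *teacher* is a pair $(u,p)$ with $u\in W^\circ$ and $p$ regular. It generates independent examples $z_1,z_2,\dots$ with $x\sim p$ and $y\sim p(y\mid x,u)$. An *algorithm* is a sequence of measurable, possibly randomized rules that produce $w_t\in W$ from $z_1,\dots,z_t$. We reserve $\hat w_t$ for the maximum likelihood estimator. The two errors are

$$\langle e(t)\rangle_{\rm gen}=-E\,l(z_{t+1},w_t),\qquad \langle e(t)\rangle_{\rm train}=-\frac1t\sum_{i=1}^tE\,l(z_i,w_t)\tag{2.3}$$

and $H_0=-E\,l(z,u)$. Thus $R_t$ and $M_t$ are functions of the teacher.

Some restriction on the output is necessary. When $p$ has no atoms, an unrestricted predictor can be altered at the training inputs without affecting its generalization error. Our restriction admits maximum likelihood, the Gibbs algorithm, penalized estimators, and early stopping. It excludes the Bayes predictive mixture.

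The divergence between two machines at one input, and its average, are

$$d(x;u,w)=\psi(f_w)-\psi(f_u)-k_u(f_w-f_u),\qquad D(u,w)=\int d(x;u,w)\,dp\tag{2.4}$$

so that $R_t=E\,D(u,w_t)$. The distance $\sigma$ of $f_w$ from the tangent plane of the model at $f_u$ is given by

$$\sigma(u,w)^2=\min_{a\in\mathbf R^m}\int k'_u\,(f_w-f_u-a\cdot\nabla f_u)^2\,dp\tag{2.5}$$

We define the *curvature* by

$$\kappa=\kappa(u,p)=\sup_{w\in W,\ w\ne u}\frac{\sigma(u,w)}{D(u,w)}\tag{2.6}$$

It is finite, because $\sigma=O(|w-u|^2)$. The limit of the ratio as $w\to u$ along a line is a conditional version of the exponential curvature of Efron (1975) and Amari (1985), but $\kappa$ also takes distant machines into account.

The curvature vanishes when $f$ is affine in $w$, as for the simple perceptron. It is positive whenever the functions $f_w$ do not all lie in the tangent plane. An example is $f=\tanh(wx)$ with $W=[-1,1]$ and $x$ uniform on $[-1,1]$.

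## 3 The Universal Gap and the Price of Changing It

By a *smooth prior* we mean a probability density $q$ with compact support in $W^\circ$ such that $\sqrt q$ is continuously differentiable.

**Theorem 1.** *Universal Gap Theorem. Let $p$ be regular and let $q$ be a smooth prior. The constants and the terms $o(1)$ below do not depend on the algorithm.*

*(i) Keep $p$ fixed, so that the algorithm may know it, and average over $u\sim q$. Then*

$$|\bar M_t-m|\le C\sqrt{t\log t}\;\bar R_t+o(1)\tag{3.1}$$

*(ii) For every $\delta>0$ there is a prior $\Pi$ on $\mathcal N_\delta(p)$ such that, on averaging over teachers drawn from $q\times\Pi$, for every $\varepsilon>0$,*

$$|\bar M_t-m|\le\sqrt{t\log t}\;\,\overline{(\kappa+\varepsilon)R_t}+o(1)\tag{3.2}$$

*(iii) If $f$ is affine in $w$, the averages in (ii) satisfy $|\bar M_t-m|\le C\bar R_t^{1/2}$ for every $t$.*

By (3.1), if the average generalization error is $\bar H_0+\gamma/t+o(1/t)$, then the average training error is $\bar H_0+(\gamma-m)/t+o(1/t)$. The maximum likelihood and Gibbs curves of Amari and Murata are the cases $\gamma=m/2$ and $\gamma=m$.

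Their Gibbs curve is also optimal in the following sense. If the average training error of an algorithm is at least $\bar H_0-o(1/t)$, then $\bar M_t\le t\bar R_t+o(1)$. Hence (3.1) gives $\bar R_t\ge\{m-o(1)\}/t$.

Part (ii) has a consequence that involves no prior. Fix a regular $p$, and consider the teachers $(u,p_h)$ with $dp_h\propto e^h\,dp$. Here $h$ ranges over the bounded measurable functions, with the supremum norm. A set of pairs $(u,h)$ is *meager* if it is a countable union of nowhere dense sets. Its complement is dense by Baire's theorem.

**Corollary.** *For every algorithm, the following holds outside a meager set of teachers. If $\limsup M_t\le m-c$ with $c>0$, then*

$$\limsup_{t\to\infty}\sqrt{t\log t}\;R_t\ge c/\kappa\tag{3.3}$$

*where $c/0=\infty$.*

Both the rate and the constant are attained.

**Theorem 2.** *Attainment of the Price. For every real $c\ne0$ there is an algorithm, which does not use $p$, such that at every teacher with $\kappa>0$,*

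$$M_t\to m-c,\qquad R_t=\frac{|c|+o(1)}{\kappa\sqrt{t\log t}}\tag{3.4}$$

*The convergence is uniform when $u$ stays in a compact subset of $W^\circ$, the input distribution stays in $\mathcal N_\delta(p)$ for a regular $p$, and $\kappa$ is bounded away from zero.*

For $c=m$ the training error estimates the generalization error with bias $o(1/t)$. The algorithm nearly always outputs $\hat w_t$. Occasionally it outputs a rival machine that has been unusually unlucky on the training examples. Its steps are as follows.

1. From the first $t_1=\lceil t^{1/3}\rceil$ examples, compute the maximum likelihood estimate $\tilde u$ and the empirical input distribution. Use them in (2.4) and (2.5) to obtain $\tilde D(w)$ and $\tilde\sigma(w)$. Among the points of a fixed finite $1/t$-net of $W$ with $|w-\tilde u|\ge(\log t)^{-1/8}$, choose $w^\dagger$ maximizing $\tilde\sigma(w)/\tilde D(w)$. Put $\tilde\sigma=\tilde\sigma(w^\dagger)$.

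2. From all the examples, compute $\hat w_t$ and
$$\hat Y=\frac1{\tilde\sigma\sqrt t}\sum_{i=1}^t\{y_i-k_{\hat w_t}(x_i)\}\{f_{w^\dagger}(x_i)-f_{\hat w_t}(x_i)\}$$

3. Let $\lambda=(\log t-\sqrt{\log t})^{1/2}$, and let $\Phi$ be the standard normal distribution function. If ${\rm sign}(c)\hat Y\le-\lambda$, output $w^\dagger$ with probability
$$\rho=\min\Big\{1,\ \frac{|c|}{\tilde\sigma\lambda\sqrt t\,\Phi(-\lambda)}\Big\}$$
In all other cases, including those in which a step is undefined, output $\hat w_t$.

Thus the gap does not depend on the architecture, but the price of changing it does. For the simple perceptron with unknown input distribution, Theorem 1(iii) shows that no algorithm with $\bar R_t\to0$ changes the limit of the averaged gap.

## 4 Learning Curves for Individual Teachers

An algorithm might concentrate its overfitting on a small set of teachers and be free of it elsewhere. We now determine when this is possible. A regular $p$ is fixed, and "almost every" refers to Lebesgue measure on $W$. In parts (i) below the algorithm may know $p$. The algorithms in parts (ii) do not use it.

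**Theorem 3.** *Cumulative Gap Theorem.*

*(i) For every algorithm, and for almost every $u$ at which $R_t=O\{(\log t)^\alpha/t\}$ for some $\alpha<1$,*

$$\sum_{t=1}^T\{\langle e(t)\rangle_{\rm gen}-\langle e(t)\rangle_{\rm train}\}=\{m+o(1)\}\log T\tag{4.1}$$

*(ii) There is an algorithm with $R_t=O\{(\log t)/t\}$ at every $u\in W^\circ$ for which (4.1) fails at almost every $u$.*

In (ii) the gap oscillates about $m/t$. Keeping it on one side costs more.

**Theorem 4.** *Series Test. Let $L(t)\ge1$ be nondecreasing.*

*(i) Suppose that $\sum1/\{tL(t)\}=\infty$. For every algorithm, and for almost every $u$ at which $R_t=O\{L(t)^2/t\}$,*

$$\liminf_{t\to\infty}M_t\le m\le\limsup_{t\to\infty}M_t\tag{4.2}$$

*(ii) Suppose that the series converges. For every $c>0$ there is an algorithm with $R_t=O\{L(t)^2/t\}$ at every $u\in W^\circ$ and $\limsup M_t\le m-c$ at almost every $u$.*

For example, an excess error of order $(\log t)^2(\log\log t)^2/t$ forces the gap to reach $\{m-o(1)\}/t$ infinitely often, at almost every teacher. With one further factor $(\log\log t)^\varepsilon$, the training error can be made larger than the generalization error for all large $t$, at almost every teacher. Neither theorem involves the curvature.

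## 5 The Gap in an Unfaithful Model

Now let the teacher be an arbitrary distribution $P$ of $z=(x,y)$. Call it *nondegenerate* if $-E\,l(z,w)$ has a unique minimizer $w^*$ in $W$, this point lies in $W^\circ$, and $K^*=-E\,\nabla\nabla l(z,w^*)$ is positive definite. Let $H_0^*$ be the minimum, and put

$$G^*=E\,\nabla l(z,w^*)\nabla l(z,w^*)^T,\qquad m^*={\rm tr}(K^{*-1}G^*),\qquad R_t^*=\langle e(t)\rangle_{\rm gen}-H_0^*$$

**Theorem 5.** *Gap Theorem for Unfaithful Models. Let $P$ be nondegenerate and let $\delta>0$. There are a prior on nondegenerate teachers in $\mathcal N_\delta(P)$ and a constant $C$ such that, for every algorithm and every $t$,*

$$|\bar M_t-\overline{m^*}|\le C\,\big(\overline{R_t^*}\big)^{1/2}\tag{5.1}$$

The average $\overline{m^*}$ tends to the value of $m^*$ at $P$ as $\delta\to0$. Thus the coefficient derived for maximum likelihood governs the averaged gap of every consistent algorithm, however slowly it converges. This does not conflict with Theorem 2, whose algorithm recognizes an unlucky rival by assuming that the teacher belongs to the model.

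## Conclusions

For the regular machines considered here, the gap $m/t$ is shared on average by all sufficiently accurate algorithms that output a machine of the model. There are three thresholds for the excess error. The cumulative law for almost every teacher holds below $(\log t)/t$, by any power of the logarithm, and can fail at that rate. The gap can be removed for almost every teacher just beyond $(\log t)^2/t$. Removing it for all teachers and input distributions costs $m/(\kappa\sqrt{t\log t})$ when $\kappa>0$.

The algorithms constructed here establish sharpness and are not proposed for practical use. The proofs rely on bounded smooth losses and on a fixed number of parameters. They do not cover singular teachers or deterministic machines.

## Appendix: Mathematical Proofs

Write $P_tF=t^{-1}\sum_iF(z_i)$, and write $PF$ for the expectation of $F$ under the teacher. Positive constants $C$ and $c_0$ may change from line to line. They are uniform over input distributions in $\mathcal N_\delta(p)$. Since $k'$ is bounded away from zero, (2.2) gives

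$$c_0|w-u|^2\le D(u,w)\le C|w-u|^2\tag{A1}$$

We use the following concentration inequality. Consider a uniformly bounded family of functions $F$ with $PF=0$ and $PF^2\le\tau^2$. Suppose that they are Lipschitz, uniformly in $z$, in an index ranging over a bounded subset of a Euclidean space. Then, for all $s>0$,

$$\Pr\Big\{\sup_F|tP_tF|>\tau\sqrt{2ts}+C(\sqrt t+s)\Big\}\le e^{-s}\tag{A2}$$

Indeed, the supremum $\Xi$ has expectation $O(\sqrt t)$ by the entropy integral bound (van der Vaart and Wellner 1996, Section 2.14). If $|F|\le B$, Bousquet's (2002) inequality states that $\Xi\le E\Xi+\{2s(t\tau^2+2B\,E\Xi)\}^{1/2}+Bs/3$ with probability at least $1-e^{-s}$. These two facts give (A2).

The minimizer in (2.5) and its residual are

$$a(u,w)=G(u)^{-1}\int k_u'\,(f_w-f_u)\nabla f_u\,dp,\qquad g=f_w-f_u-a\cdot\nabla f_u$$

Both are smooth in $(u,w)$, and

$$a=w-u+O(|w-u|^2),\qquad {\rm div}_u\,a=-m+O(|w-u|),\qquad g=O(|w-u|^2)\tag{A3}$$

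With the score $s_u=(y-k_u)\nabla f_u$, we have the exact decomposition

$$l(z,w)-l(z,u)=a\cdot s_u+(y-k_u)g-d\tag{A4}$$

By (2.3),

$$M_t=t\,E\big[(P_t-P)\{l(\cdot,w_t)-l(\cdot,u)\}\big]\tag{A5}$$

The three terms of (A4) split this as $M_t=M_t^{(1)}+M_t^{(2)}+M_t^{(3)}$. With the input distribution held fixed, define the vector field

$$b_t(u)=E_u\,a(u,w_t)$$

It is smooth, and $|b_t|\le CR_t^{1/2}$ by (A1) and (A3).

**Lemma 1.** For every $\varepsilon>0$, uniformly in the algorithm, in $u$, and over $\mathcal N_\delta(p)$,

$$M_t^{(1)}=m+{\rm div}\,b_t+O(R_t^{1/2})\tag{A6}$$

$$|M_t^{(2)}|\le(\kappa+\varepsilon)\sqrt{t\log t}\,R_t+o(1)\tag{A7}$$

$$M_t=m+{\rm div}\,b_t+O(\sqrt{t\log t}\,R_t)+o(1)\tag{A8}$$

**Proof.** The gradient of the log likelihood of the sample is $tP_ts_u$. Differentiating under the expectation gives

$${\rm div}\,b_t=M_t^{(1)}+E\,{\rm div}_u\,a(u,w_t)$$

and (A6) follows from (A1) and (A3).

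For $w\ne u$, put $v=(w-u)/|w-u|$. The function $g$ and its $w$-gradient vanish at $w=u$, so

$$\frac{g}{|w-u|^2}=\int_0^1(1-s)\,v^T(\nabla_w\nabla_wg)\{x;u,u+s(w-u)\}\,v\,ds$$

The right side is bounded and Lipschitz in the index $(w,v)$. The same formula holds for $d$ and $D$. By (A1), the functions

$$F_w=(y-k_u)g/D\tag{A9}$$

are therefore bounded and Lipschitz in $(w,v)$. They have mean zero and variance $\sigma^2/D^2\le\kappa^2$.

Let $\Xi=\sup_w|tP_tF_w|$. Apply (A2) with $s=(\frac12+\gamma)\log t$, where $\gamma>0$ is small. For large $t$, it gives $\Xi\le(\kappa+\varepsilon)\sqrt{t\log t}$ except with probability $t^{-1/2-\gamma}$. With $s=2\log t$, it gives $\Xi\le C\sqrt{t\log t}$ except with probability $t^{-2}$. We always have $\Xi\le Ct$ and $D\le C$. Hence

$$|M_t^{(2)}|\le E[D(u,w_t)\,\Xi]\le(\kappa+\varepsilon)\sqrt{t\log t}\,R_t+Ct^{-\gamma}\sqrt{\log t}+C/t$$

which is (A7).

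The same argument for the functions $(d-D)/D$ bounds $|M_t^{(3)}|$ by $C\sqrt{t\log t}\,R_t+o(1)$. Finally,

$$R^{1/2}\le\sqrt t\,R+1/\sqrt t\qquad(R\ge0)\tag{A10}$$

and (A8) follows. ∎

The next lemma constructs a prior under which every member of a smooth family of functions is a combination of scores.

**Lemma 2.** Let $P$ be a distribution, let $V$ be a compact subset of a Euclidean space, and let $\delta>0$. Let $F(z,v)$ and each of its $v$-derivatives be bounded for $v$ in a neighborhood of $V$. There are a random sequence $\theta$, distributions $P_\theta\in\mathcal N_\delta(P)$, and a function $\Lambda(\theta,v)$ with the following properties. The function $\Lambda$ is Lipschitz in $v$, with a square integrable Lipschitz constant. If the sample is drawn from $P_\theta$, and $v_t\in V$ is computed from it by any randomized rule not depending on $\theta$, then

$$t\,E[(P_t-P_\theta)F(\cdot,v_t)]=E\,\Lambda(\theta,v_t)\tag{A11}$$

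where the expectations include $\theta$.

**Proof.** Multiply $F$ by a smooth cutoff in $v$ that equals one near $V$, and expand the product in a real Fourier series on a large cube. Near $V$,

$$F(z,v)=\sum_{j\ge1}\beta_j(v)\phi_j(z)$$

Here the $\beta_j$ are sines and cosines listed by increasing frequency. Thus $|\beta_j|\le1$ and $|\nabla\beta_j|\le Cj$, and $\|\phi_j\|_\infty$ decreases faster than any power of $j$.

Put $\ell_j=\eta j^3$. Let the $\theta_j$ be independent, with densities $\ell_j^{-1}\cos^2\{\pi\theta_j/(2\ell_j)\}$ on $[-\ell_j,\ell_j]$, and put

$$dP_\theta\propto\exp\Big(\sum_j\theta_j\phi_j\Big)dP$$

For small $\eta>0$, all these distributions belong to $\mathcal N_\delta(P)$. Let $\omega_j$ be minus the logarithmic derivative of the density of $\theta_j$. Its $L^2$ norm is $\pi/\ell_j$. Define

$$\Lambda(\theta,v)=\sum_j\omega_j\beta_j(v)\tag{A12}$$

The Lipschitz constant is at most $C\sum_jj|\omega_j|$, which is square integrable.

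The derivative of the log likelihood of the sample with respect to $\theta_j$ is $t(P_t-P_\theta)\phi_j$. Integration by parts in $\theta_j$ gives

$$t\,E[\beta_j(v_t)(P_t-P_\theta)\phi_j]=E\Big[\frac{\partial}{\partial\theta_j}E_\theta\,\beta_j(v_t)\Big]=E[\omega_j\beta_j(v_t)]$$

Both sides are absolutely summable over $j$, and their sum is (A11). ∎

**Proof of Theorem 1.** For each input distribution,

$$\Big|\int q\,{\rm div}\,b_t\,du\Big|=\Big|\int\nabla q\cdot b_t\,du\Big|\le C\Big(\int|\nabla\sqrt q|^2du\Big)^{1/2}\Big(\int qR_t\,du\Big)^{1/2}\tag{A13}$$

Together with (A8) and (A10), this proves (i).

For (ii), apply Lemma 2 to the input distribution $p$ and the function $F=d(x;u,w)$, with $v=(u,w)$. Let $\Pi$ be the resulting prior. For fixed $u$, the generation of the labels can be regarded as part of the randomization. Hence (A11) applies to $v_t=(u,w_t)$. It also applies to the constant $(u,u)$, for which the left side is zero. Subtracting, averaging over $u$, and using the Cauchy–Schwarz inequality and (A1), we obtain

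$$\big|\overline{M_t^{(3)}}\big|=\big|E\{\Lambda(\theta,(u,w_t))-\Lambda(\theta,(u,u))\}\big|\le C\bar R_t^{1/2}$$

With (A6) and (A13), this gives

$$\big|\bar M_t-m-\overline{M_t^{(2)}}\big|\le C\bar R_t^{1/2}$$

Now (ii) follows from (A10) and from (A7) with $\varepsilon/2$. If $f$ is affine, then $g=0$ and $M_t^{(2)}=0$, which proves (iii). ∎

**Proof of the Corollary.** The functions $M_t$ and $R_t$ are continuous in $(u,h)$. The curvature is lower semicontinuous, being the supremum over $w$ of the functions equal to $\sigma/D$ for $u\ne w$ and to zero for $u=w$. Therefore the set

$$A_n=\{(u,h):\ M_t+(\kappa+1/n)\sqrt{t\log t}\,R_t\le m-1/n\ \text{ for all }t\ge n\}$$

is closed. If it had an interior point $(u,h)$, we could apply Theorem 1(ii) to $p_h$, with $\delta$ small and $q$ concentrated near $u$. Averaging the defining inequality would contradict (3.2). Hence $\bigcup A_n$ is meager. A teacher with $\limsup M_t\le m-c$ that violates (3.3) belongs to $A_n$ for all large $n$. ∎

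For the constructions, let $u$ range over a compact subset of $W^\circ$. Write $\tilde O(r)$ for a quantity bounded by $Cr(\log t)^C$ outside an *exceptional event* of probability $O(t^{-2})$. The losses are bounded, so exceptional events contribute $O(1/t)$ to $M_t$ and $O(t^{-2})$ to $R_t$.

By (A2), the quantities $(P_t-P)\nabla l$ and $(P_t-P)\nabla\nabla l$ are $\tilde O(t^{-1/2})$ uniformly on $W$. Since $\hat w_t$ maximizes the likelihood,

$$D(u,\hat w_t)\le(P_t-P)\{l(\cdot,\hat w_t)-l(\cdot,u)\}\le|\hat w_t-u|\,\tilde O(t^{-1/2})$$

Thus $\hat w_t-u=\tilde O(t^{-1/2})$ by (A1). Outside the exceptional event, $\hat w_t$ is then an interior point for large $t$. Expanding the likelihood equation gives

$$\hat w_t=u+Z/\sqrt t+\tilde O(1/t),\qquad Z=\sqrt t\,G^{-1}P_ts_u=\tilde O(1)\tag{A14}$$

**Lemma 3.** For $j\ge1$, let $S_j$ be a function on $\mathbf R$ that is bounded by $Cj^C$ together with its first three derivatives. Let $e_1$ be the first coordinate vector, and let $\hat w_{t,1}$ and $u_1$ denote first coordinates. For $4^j\le t<4^{j+1}$, put

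$$w_t=\hat w_t+2^{-j}S_j(2^j\hat w_{t,1})\,e_1$$

if this point lies in $W$. Otherwise, and for $t<4$, put $w_t=\hat w_t$. Then $R_t\le C(1+\|S_j\|_\infty^2)/t$ and

$$M_t=m+E\,S_j'(2^ju_1+\tau_t\zeta)+\tilde O(t^{-1/2}),\qquad\tau_t^2=(G^{-1})_{11}4^j/t\tag{A15}$$

where $\zeta$ is standard normal. In particular, maximum likelihood has $R_t=O(1/t)$ and $M_t\to m$.

**Proof.** The bound on $R_t$ follows from (A1), (A14), and $E|Z|^2={\rm tr}\,G^{-1}$. Put $\mu=2^{-j}\sqrt t\in[1,2)$ and

$$\Psi(Z)=Z+\mu S_j(2^ju_1+Z_1/\mu)\,e_1$$

By (A14), $w_t-u=\Psi(Z)/\sqrt t+\tilde O(1/t)$. A Taylor expansion in (A5), with the bound on $(P_t-P)\nabla\nabla l$, gives

$$M_t=E[\Psi(Z)\cdot GZ]+\tilde O(t^{-1/2})$$

The exceptional event is harmless on the right side too, because $|Z|\le C\sqrt t$.

The vector $Z$ is a normalized sum of bounded independent centered vectors with covariance $G^{-1}$. The third derivatives of $\Psi(Z)\cdot GZ$ are bounded by $Cj^C(1+|Z|)$. Replacing the summands one at a time by Gaussian vectors, as in Lindeberg's method, changes the expectation by $\tilde O(t^{-1/2})$. For $Z\sim N(0,G^{-1})$, integration by parts gives $E[\Psi(Z)\cdot GZ]=E\,{\rm div}\,\Psi(Z)$. This is (A15). ∎

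**Proof of Theorem 2.** We take $c>0$. The other case follows by reversing the signs of $\hat Y$ and $Y$ below.

*The choice of the rival.* Apply (A2) and the argument preceding (A14) to the first $t_1$ examples. This gives $\tilde u-u=\tilde O(t^{-1/6})$ and, uniformly in $w$,

$$\tilde D(w)-D(u,w)=\tilde O(t^{-1/6}),\qquad\tilde\sigma(w)^2-\sigma(u,w)^2=\tilde O(t^{-1/6})$$

At the points admitted in step 1, $D\ge c_0(\log t)^{-1/4}$. The estimated and true ratios therefore differ there by $o(1)$.

The true ratio $\sigma/D$ is the $L^2$ norm of (A9), so it is Lipschitz in $(w,v)$. A point with $|w-u|<2(\log t)^{-1/8}$ can be moved along its ray to that distance from $u$. Any point at that distance or farther can be moved to a nearest point of the net, which is admitted in step 1. Both moves change the ratio by $o(1)$.

From now on, $a,g,d,\sigma,D$ are evaluated at $(u,w^\dagger)$, and $r=|w^\dagger-u|$. We have shown that, outside an exceptional event determined by the first $t_1$ examples,

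$$\frac\sigma D=\kappa+o(1),\qquad r\ge\tfrac12(\log t)^{-1/8},\qquad\sigma\ge c_0r^2,\qquad\frac{\tilde\sigma}\sigma=1+\tilde O(t^{-1/6})\tag{A16}$$

Moreover,

$$\Phi(-\lambda)\sim\frac{\exp(\frac12\sqrt{\log t})}{\lambda\sqrt{2\pi t}}\tag{A17}$$

Hence $\rho<1$ for large $t$, and

$$\rho\,\Phi(-\lambda)=\frac{c+o(1)}{\sigma\lambda\sqrt t}\tag{A18}$$

*The test statistic.* Put $n=t-t_1$ and

$$Y=\frac1{\sigma\sqrt n}\sum_{i>t_1}\{(y-k_u)g\}(z_i),\qquad V=\frac1{C_1r\sqrt n}\sum_{i>t_1}(a\cdot s_u-d+D)(z_i)$$

Choose the constant $C_1$ so that $|a\cdot s_u-d+D|\le C_1r$. Given the first $t_1$ examples, both are normalized sums of independent, centered, uniformly bounded variables. Their variances are one and at most one. They are uncorrelated, because $\int k_u'g\nabla f_u\,dp=0$ and $E(y-k_u\mid x)=0$.

Keeping $a$ fixed, put

$$H(v)=P_t[(y-k_v)(f_{w^\dagger}-f_v-a\cdot\nabla f_v)]$$

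The likelihood equation gives $\tilde\sigma\hat Y=\sqrt t\,H(\hat w_t)$. The gradient

$$\nabla H(u)=-P_t[k_u'g\nabla f_u+(y-k_u)\{\nabla f_u+(\nabla\nabla f_u)a\}]$$

has mean zero for each fixed value of $w^\dagger$. By (A2), it is $\tilde O(t^{-1/2})$ uniformly in that value. Therefore $H(\hat w_t)=H(u)+\tilde O(1/t)$. The first $t_1$ terms contribute $O(t^{-1/6})$ to $\sqrt t\,H(u)$, and $Y=\tilde O(1)$. With (A16), we obtain

$$\hat Y=Y+\tilde O(t^{-1/6})\tag{A19}$$

*The rare event.* The probabilities in this paragraph are conditional on the first $t_1$ examples. Call an event *negligible* if its probability is $O\{\Phi(-\lambda)\exp(-\frac14\sqrt{\log t})\}$. By the Berry–Esseen theorem, the distribution function of $Y$ differs from $\Phi$ by $O(t^{-1/2})$. By (A17), it follows that

$$\Pr(Y\le-\lambda)\sim\Phi(-\lambda)$$

and that $\{|Y+\lambda|\le t^{-1/7}\}$ is negligible. Put $\epsilon=(\log t)^{-1/4}$. The variables $-Y\pm\epsilon V$ have variance at most $1+\epsilon^2$, so Bernstein's inequality gives

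$$\Pr(Y\le-\lambda,\ |V|\ge\epsilon\lambda)\le\sum_\pm\Pr\{-Y\pm\epsilon V\ge(1+\epsilon^2)\lambda\}\le2\exp\{-\tfrac12(1+\epsilon^2)\lambda^2+o(1)\}$$

This event is negligible. So is $\{Y\le-(1+\epsilon)\lambda\}$, by the same inequality. In view of (A19), apart from exceptional and negligible events, the test in step 3 is passed exactly when $Y\le-\lambda$. In that case

$$Y=-\lambda\{1+O(\epsilon)\},\qquad|V|\le\epsilon\lambda\tag{A20}$$

*The two errors.* When $w^\dagger$ replaces $\hat w_t$, the random quantity whose expectation is (A5) changes by

$$t(P_t-P)\{l(\cdot,w^\dagger)-l(\cdot,\hat w_t)\}=\sqrt n\,(\sigma Y+C_1rV)+\tilde O(t^{1/3})$$

This is always $\tilde O(\sqrt t)$. By (A16) and (A18), the negligible events, weighted by $\rho$, contribute $o(1)$ to $M_t$. Under (A20) the change is $-\sigma\lambda\sqrt t\,\{1+o(1)\}$, because $r\epsilon/\sigma\le C(\log t)^{-1/8}$. Lemma 3 and (A18) now give $M_t=m-c+o(1)$.

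Similarly, (A16) and (A18) show that the occasions on which $w^\dagger$ is output contribute $\{c+o(1)\}/(\kappa\lambda\sqrt t)$ to $R_t$. The other occasions contribute $O(1/t)$. Since $\lambda\sim\sqrt{\log t}$, this proves (3.4). All the estimates have the stated uniformity. ∎

For the lower bounds of Section 4, we need to know that accuracy at one teacher controls $b_t$ at nearby teachers.

**Lemma 4.** If $R_t(u)\le L^2/t$ with $L\ge1$, then for $v\in W$ with $|v-u|\le t^{-1/2}$, the derivatives of order $i$ satisfy

$$|\partial^ib_t(v)|\le CL\,t^{(i-1)/2},\qquad i=0,1,2\tag{A21}$$

**Proof.** We have $b_t(v)=E_u[a(v,w_t)Q(v)]$, where $Q(v)$ is the likelihood ratio of the sample under $v$ and $u$. All norms below are taken under $u$.

Each factor of $Q$ has mean one and equals $1+O(t^{-1/2})$. Its fourth moment is thus $1+O(1/t)$, and $\|Q\|_4\le C$. The vector $\nabla\log Q$ is a sum of $t$ bounded independent terms with means $O(t^{-1/2})$, so its $L^8$ norm is $O(\sqrt t)$. Also $\nabla\nabla\log Q=O(t)$. Hölder's inequality gives $\|\partial^iQ\|_2\le Ct^{i/2}$ for $i\le2$.

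By (A1) and (A3), $\|a(v,w_t)\|_2\le CL/\sqrt t$. The derivatives of $a$ are bounded. The Leibniz rule and the Cauchy–Schwarz inequality give (A21). ∎

**Proof of Theorem 3.** (i) The teachers in question are covered by countably many compact sets $A\subset W^\circ$, on each of which $R_t\le C(\log t)^\alpha/t$ for all $t\ge2$, with fixed $C$ and $0<\alpha<1$. Fix such a set. We omit finitely many small $t$, which does not affect (4.1).

Choose a smooth $\chi_t$ that equals one near $A$, is supported within distance $t^{-1/2}$ of $A$, and satisfies $|\partial^i\chi_t|\le Ct^{i/2}$ for $i\le2$. Put $F_t={\rm div}(\chi_tb_t)$. By (A8), $M_t=m+F_t+o(1)$ on $A$. By Lemma 4, $|F_t|\le C(\log t)^{\alpha/2}$ and, for $s\le t$,

$$\Big|\int F_sF_t\,du\Big|=\Big|\int\chi_t\,b_t\cdot\nabla F_s\,du\Big|\le C(\log t)^\alpha\sqrt{s/t}$$

Let $U_j$ be the sum of $F_t/t$ over $4^j\le t<4^{j+1}$. For $i,j\le N$, we obtain $|\int U_iU_j\,du|\le CN^\alpha2^{-|i-j|}$. Hence, for every interval $I$ of indices not exceeding $N$,

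$$\int\Big(\sum_{j\in I}U_j\Big)^2du\le CN^\alpha|I|$$

We now use the argument of Rademacher and Menshov. Every initial interval is a union of at most $1+\log_2N$ dyadic intervals. Applying the Cauchy–Schwarz inequality and summing over all dyadic intervals gives

$$\int\max_{J\le N}\Big(\sum_{j\le J}U_j\Big)^2du\le CN^{1+\alpha}(\log N)^2$$

After division by $N^2$, these bounds are summable along $N=2^n$. Therefore $\sum_{j\le J}U_j=o(J)$ almost everywhere. An incomplete final block contributes $O(J^{\alpha/2})$. Thus $\sum_{t\le T}F_t/t=o(\log T)$ almost everywhere, and (4.1) follows.

(ii) Use Lemma 3 with $S_j(x)=\sqrt j\,\sin x$. Then $R_t=O\{(\log t)/t\}$ and

$$M_t=m+\sqrt j\,e^{-\tau_t^2/2}\cos(2^ju_1)+\tilde O(t^{-1/2})$$

The sum of $e^{-\tau_t^2/2}/t$ over the $j$th block is $B(u)+O(4^{-j})$, where

$$B(u)=\int_1^4\exp\{-(G^{-1})_{11}/(2s)\}\,\frac{ds}s>0$$

It follows that

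$$\sum_{t<4^{N+1}}\frac{M_t-m}t=B(u)\sum_{j\le N}\sqrt j\,\cos(2^ju_1)+O(1)$$

Salem and Zygmund (1947) proved the following. If $A_N^2=\frac12\sum_{j\le N}a_j^2\to\infty$ and $a_N=o(A_N)$, then $A_N^{-1}\sum_{j\le N}a_j\cos(2^jx)$ is asymptotically standard normal when $x$ is uniform on any subset of $[0,2\pi]$ of positive measure. For $a_j=\sqrt j$ we have $A_N\sim N/2$. Hence the last display cannot be $o(N)$ on a set of positive measure. ∎

**Proof of Theorem 4.** Since $L$ is nondecreasing, the series in the theorem converges exactly when $\sum_j1/L(4^j)$ does.

(i) Put $L_j=L(4^j)$. Suppose that $R_t=O\{L(t)^2/t\}$ and $\limsup M_t<m$ on a set of positive measure. Then there are a compact set $A\subset W^\circ$ of measure $|A|>0$, and constants $c>0$ and $t_0$, such that

$$R_t\le CL(t)^2/t,\qquad M_t\le m-2c\qquad(u\in A,\ t\ge t_0)$$

Consider $t=4^j$, where $j$ is large and $L_j\le j^2$. By (A8), ${\rm div}\,b_t\le-c$ on $A$. Put $r_j(v)=2^j\,{\rm dist}(v,A)$. Where $r_j\le1$, Lemma 4, applied at a nearest point of $A$, gives

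$$|b_t|\le CL_j2^{-j},\qquad{\rm div}\,b_t\le-c+CL_jr_j$$

The function $\chi=\max(1-r_j^2,0)$ is Lipschitz, equals one on $A$, and has compact support in $W^\circ$. Almost everywhere, $|\nabla\chi|\le2^{j+1}r_j\mathbf 1\{r_j<1\}$. Therefore

$$0=\int(\chi\,{\rm div}\,b_t+\nabla\chi\cdot b_t)\,dv\le-c|A|+CL_j\int_Wr_j\mathbf 1\{r_j<1\}\,dv$$

For each $v$, the numbers $r_j(v)$ form a geometric progression of ratio two, so that $\sum_jr_j\mathbf 1\{r_j<1\}\le2$. Dividing by $L_j$ and summing, we find that $\sum1/L_j$ converges over the indices with $L_j\le j^2$. It plainly converges over the other indices. This contradicts the hypothesis. The inequality for $\liminf M_t$ follows on replacing $b_t$ by $-b_t$.

(ii) Now put $L_j=\min\{L(4^j),j^2\}$, so that $\sum1/L_j<\infty$. Let $\nu_s$ be the normal density with mean zero and variance $s$. Define $S_j$ by $S_j(0)=0$ and

$$S_j'(x)=-c+cL_j\sum_{n\in\mathbf Z}(2\nu_1-\nu_2)(x-nL_j)$$

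The integral of $S_j'$ over a period $L_j$ is zero. Hence $S_j$ is periodic, and it is $O(L_j)$ together with its first three derivatives. Lemma 3 gives $R_t=O\{L(t)^2/t\}$ and

$$M_t=m-c+cL_j\sum_{n\in\mathbf Z}(2\nu_{1+\tau_t^2}-\nu_{2+\tau_t^2})(2^ju_1-nL_j)+o(1)$$

For $|x|\ge2(2+\tau^2)$,

$$\frac{2\nu_{1+\tau^2}(x)}{\nu_{2+\tau^2}(x)}\le2\sqrt2\,\exp\Big\{-\frac{x^2}{2(1+\tau^2)(2+\tau^2)}\Big\}\le2\sqrt2\,e^{-2}<1$$

The variances $\tau_t^2$ are bounded on $W$. Thus every term of the sum over $n$ is negative throughout the $j$th block, unless $2^ju_1$ lies within a fixed distance of $L_j\mathbf Z$. The set of such $u\in W$ has measure $O(1/L_j)$. By the Borel–Cantelli lemma, almost every $u$ belongs to only finitely many of these sets. At such a point, $\limsup M_t\le m-c$. ∎

**Proof of Theorem 5.** As $\delta\to0$, the functions $-P'l(\cdot,w)$ with $P'\in\mathcal N_\delta(P)$ converge uniformly to $-Pl(\cdot,w)$, together with their first two derivatives. After decreasing $\delta$, we may therefore assume that all these teachers are nondegenerate, that $K^{*-1}$ is uniformly bounded, and that

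$$-P'l(\cdot,w)-H_0^*(P')\ge c_0|w-w^*(P')|^2\qquad(w\in W)$$

Apply Lemma 2 to $P$ and $F=l$, and write $w^*(\theta)$ for the minimizer under $P_\theta$. By (A11), $\bar M_t=E\Lambda(\theta,w_t)$. Hence

$$|\bar M_t-E\Lambda(\theta,w^*(\theta))|\le C\{E|w_t-w^*(\theta)|^2\}^{1/2}\le C\,\big(\overline{R_t^*}\big)^{1/2}$$

It remains to evaluate $E\Lambda(\theta,w^*(\theta))$. Differentiating the equation $P_\theta\nabla l(\cdot,w^*(\theta))=0$ gives

$$\frac{\partial w^*}{\partial\theta_j}=K^{*-1}P_\theta[\phi_j\nabla l]$$

Integrate each term of (A12) by parts in $\theta_j$, and use the uniformly convergent expansion $\nabla l=\sum_j\phi_j\nabla\beta_j$. This yields

$$E\Lambda(\theta,w^*(\theta))=E\sum_j\nabla\beta_j(w^*)\cdot K^{*-1}P_\theta[\phi_j\nabla l]=E\,P_\theta[\nabla l^TK^{*-1}\nabla l]=\overline{m^*}$$

which proves (5.1). ∎
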